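# SPOILER-FREE MULTI-CLASS LEARNING OF LARGE-MARGIN CLASSES NEEDS SUPERPOLYNOMIALLY MANY EXAMPLES

Claude

*Autonomous unpublished manuscript*

A multi-class method is called *spoiler-free* if, for all training sets and test points, deleting other classes from the training set never turns a winning class into a loser. Ties are allowed and count as errors. We study the worst-case error of such methods on problems with at most $K$ classes in a Hilbert space, where $K\ge3$. Each class has $n$ examples and lies in a ball of radius $R$, the convex hulls of the classes are at distance at least $\Delta$, and $\kappa=R^2/\Delta^2\ge1$.

The one-against-one SVM has error $O(K\kappa/n)$. We prove that every spoiler-free method has error at least $1/(12Kn^{1/T})$ with $T\ge cK^2\ln(1+\kappa/K^2)$. Hence, already for three classes, no such method has a sample bound polynomial in the inverse margin and the inverse error. The best value of $T$ is of order $\kappa$ when $K\ge R/\Delta$, and equals $\lfloor\kappa\rfloor$ when $K>\kappa$ or ties are forbidden. When the affine hulls are also at distance $\Delta$, a three-valued pairwise machine attains $T=O(\kappa^{K/(K+2)})$. For $K$ much smaller than $R/\Delta$ our bounds do not match.

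*Keywords:* Machine learning; Multi-class classification; Independence of irrelevant alternatives; Minimax rate

## 1 INTRODUCTION

In multi-class classification, examples from $K$ classes are used to decide the class of a new point. Support vector machines (SVMs) handle this task either through one large optimization problem [5] or through many small ones whose outputs are combined. The best-known schemes of the second kind are 'one-against-all (1-a-a)' [16] and 'one-against-one (1-a-1)' [11]. A theoretical comparison is given in [6].

The 1-a-1 method compares two classes without looking at the others, but its votes may form a cycle. K-SVCR [1] and the ν-K-SVCR of Zhong and Fukushima [19] let each pairwise machine see the remaining classes and give it a third output, 0. Their voting rule can still end in a tie, and the experiments in [19] report some errors as intervals for this reason. In these schemes, whether class $a$ or class $b$ is predicted can depend on the examples of a third class that is itself rejected. In an election, such a candidate is called a spoiler.

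This article asks whether an accurate method can avoid spoilers. We use a weak requirement, Chernoff's condition [4, 17]: a winner remains a winner when other classes are deleted. The architecture and running time are unrestricted, and ties are permitted. The question is thus a statistical analogue of Arrow's problem [2]. It differs from classification aggregation [8], where given classifications are merged and no learning takes place.

The closest earlier work concerns methods that fit a score to each class separately and predict the class with the largest score. These methods are spoiler-free. Goldberg [9, 10] gave PAC algorithms of this form, including one for linear separators in the plane, and asked whether the restriction makes learning harder. Long, Servedio and Simon [13] constructed a special problem that a discriminative algorithm solves and no generative algorithm does. These works do not give rates under a margin condition, and they do not cover methods that examine several classes together.

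Our main result, Theorem 3.3, shows that without spoilers the radius-margin ratio $\kappa$ must enter the *exponent* of the learning rate. Already for three classes, the error cannot decrease faster than $n^{-1/T}$ for some $T\ge\log_2(R/\Delta)-3$. For $K\ge R/\Delta$, $T$ is of order $\kappa$. The proof builds samples around a common test point so that every accurate method must let each sample beat the next one in a cycle. The same construction rules out polynomial PAC learning of halfspaces in $\mathbb R^d$ by spoiler-free methods for three classes.

We also give two spoiler-free machines. The first shows that the exponent has the right order for $K\ge R/\Delta$. The second uses the three outputs $+1,-1,0$. For fixed $K$, large $\kappa$ and separated affine hulls, it learns faster than every spoiler-free method without ties. Lower bounds for separately fitted scores therefore do not carry over to the methods considered here.

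The article is arranged as follows. Section 2 gives the definitions and recalls the rate of the 1-a-1 SVM. Section 3 proves the lower bounds. Section 4 presents the two machines, and Section 5 contains concluding remarks.

## 2 SPOILER-FREE METHODS AND THE 1-A-1 SVM

Let $\mathcal H=\ell^2$ be the feature space, and let $K\ge3$ throughout. A *method* $F$ receives a nonempty set of labels $J\subseteq\{1,\dots,K\}$, a sample $S_j\in\mathcal H^n$ for each $j\in J$, and a point $x$. It returns, measurably, a nonempty set $F_J(x)\subseteq J$ of winners. It is *single-valued* if there is always exactly one winner. It is *spoiler-free* if, for all samples and all $x$,

$$F_J(x)\cap I\subseteq F_I(x)\qquad(\emptyset\ne I\subseteq J),\tag{1}$$

where $F_I$ uses the same samples for the labels in $I$. A randomized method is required to satisfy (1) for each value of its seed.

We say that $a$ *beats* $b$ if $F_{\{a,b\}}(x)=\{a\}$. Under (1) there is no cycle of distinct labels in which each beats the next. Indeed, a winner among the labels of the cycle could not be beaten by its predecessor.

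We scale the data so that $\Delta=1$ and $R^2=\kappa\ge1$. A *problem* is a family $(P_j)_{j\in J}$ of distributions, each supported in some closed ball of radius $\sqrt\kappa$, whose supports have convex hulls at mutual distance at least 1. The problem is *affine* if the affine hulls are also at mutual distance at least 1. For independent $S_j\sim P_j^n$ and $x\sim P_a$, put

$$\operatorname{err}_n(F)=\sup\ \Pr\{F_J(x)\ne\{a\}\},\tag{2}$$

where the supremum is over all $J$, all problems and all $a\in J$. Restricting it to affine problems gives $\operatorname{err}^{\rm aff}_n(F)\le\operatorname{err}_n(F)$. Methods may depend on $n$, $K$ and $\kappa$.

Our lower bounds use (2) only for $|J|=2$. If ties were resolved by a fair coin instead of being counted as errors, the bounds would lose only a factor of 2.

The following form of the radius-margin bound [18] serves as a benchmark.

**PROPOSITION 2.1** *The hard-margin 1-a-1 SVM with majority voting has $\operatorname{err}_n\le8(K-1)\kappa/(n+1)$.*

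*Proof* Draw $x_1,\dots,x_{n+1}$ from $P_a$ and $n$ points from $P_b$. Let $u=\sum\alpha_ix_i$ and $v$ be closest points of the two sample hulls, and put $w=u-v$. Delete a point $x_i$ with $\alpha_i<1/(8\kappa)$, and let $u''$, $v''$ and $w'=u''-v''$ be the new solution.

The point $u'=(u-\alpha_ix_i)/(1-\alpha_i)$ lies in the remaining hull. It satisfies $u-u'=\alpha_i(x_i-u')\perp w$ and $\langle w,x_i-u'\rangle\ge0$. By the optimality of $w$ and $w'$,

$$\|w'-w\|^2\le\|w'\|^2-\|w\|^2\le\|u-u'\|^2\le4\kappa\alpha_i^2.$$

The new decision value at $x_i$ is therefore

$$\langle w',x_i-u''\rangle+\tfrac12\|w'\|^2\ge\langle w',x_i-u'\rangle+\tfrac12\ge\tfrac12-4\kappa\alpha_i>0.$$

Thus there are at most $8\kappa$ leave-one-out errors. By exchangeability, $a$ fails to beat $b$ with probability at most $8\kappa/(n+1)$. A class that beats all the others wins the vote alone. □

## 3 THE LOWER BOUNDS

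### 3.1 *The Formulation of Rings*

Fix integers $T\ge1$ and $Z\ge2$, and numbers $1=E_0\le E_1\le\dots\le E_T$. Put $g(t)=E_0+\dots+E_t$ and $g(-1)=0$. Let $\Omega=\{0,\dots,Z-1\}^T$, with letterwise addition modulo $Z$ and zero word $\mathbf 0$. We write $\omega\wedge\omega'$ for the length of the longest common prefix of two words, and $0\omega$ for $\omega$ preceded by the letter 0.

We first construct two families $(a_\omega)_{\omega\in\Omega}$ and $(b_\omega)_{\omega\in\Omega}$, called the *model pair*, such that

$$\langle a_\omega,a_{\omega'}\rangle=\langle b_\omega,b_{\omega'}\rangle=g(\omega\wedge\omega'),\qquad\langle a_\omega,b_{\omega'}\rangle=g\big((\omega\wedge0\omega')-1\big).\tag{3}$$

For the words $\nu$ of length $0,\dots,T$, take orthogonal vectors $f_\nu$ with $\|f_\nu\|^2=E_{|\nu|}$. For $|\nu|=s<T$, let $f'_\nu$ be $(E_s/E_{s+1})f_{0\nu}$ plus a vector in a new orthogonal direction, chosen so that $\|f'_\nu\|^2=E_s$. For $|\nu|=T$, let $f'_\nu$ lie in a new orthogonal direction and have squared norm $E_T$. Let $a_\omega$ and $b_\omega$ be the sums of $f_\nu$ and $f'_\nu$, respectively, over all prefixes $\nu$ of $\omega$. Then (3) holds.

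Each family lies in a ball of squared radius $g(T)-1$. The unit vector $w=f_\emptyset$ satisfies

$$\langle w,a_\omega\rangle=1,\qquad\langle w,b_\omega\rangle=0\qquad(\omega\in\Omega).\tag{4}$$

Hence the uniform distributions on the two families form an affine problem whenever $g(T)-1\le\kappa$.

A *ring of length* $m\ge2$ is a family of points $y^j_\omega$, where $\omega\in\Omega$ and $j$ is taken modulo $m$, with the following properties.

(R1) The point $y^j_{\mathbf 0}$ is the same point $x_*$ for every $j$.

(R2) For each $j$, the points $a_\omega=y^j_\omega$ $(\omega\in\Omega)$ and $b_\omega=y^{j+1}_\omega$ $(\omega\ne\mathbf 0)$ satisfy (3).

In other words, when only families $j$ and $j+1$ are shown, $x_*$ looks like an ordinary member of family $j$.

### 3.2 *The Properties of Rings*

**LEMMA 3.1** *Suppose that a ring of length $m$ exists with $g(T)-1\le\kappa$ and $Z^T\ge2n$. Let $F$ be spoiler-free. If $m\le K$, or if $F$ is single-valued, then*

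$$\operatorname{err}^{\rm aff}_n(F)\ge\frac1{4mZ}.$$

*Proof* Write $\varepsilon=\operatorname{err}^{\rm aff}_n(F)$. Let $U$ be a Haar-distributed orthogonal map of a finite-dimensional space containing both the ring and the model pair. The law of the image under $U$ of a list of vectors depends only on the Gram matrix of the list. Let $S_j$ consist of $n$ points $Uy^j_\omega$, where all the words are drawn independently and uniformly from $\Omega\setminus\{\mathbf 0\}$.

Fix $j$ and give $S_j$ and $S_{j+1}$ any two distinct labels. We claim that

$$\Pr\{S_j\text{ does not beat }S_{j+1}\text{ at }Ux_*\}\le4Z\varepsilon.\tag{5}$$

To see this, give the same labels to the two families of the rotated model pair. Draw independent uniform words $\xi$, $\omega^1,\dots,\omega^n$ and $\chi^1,\dots,\chi^n$. Use $Ua_\xi$ as the test point, and $(Ua_{\omega^i})_i$ and $(Ub_{\chi^i})_i$ as the samples. For each $U$ this is an affine problem, so the error probability is at most $\varepsilon$.

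Put $\xi'=(\xi_2,\dots,\xi_T,0)$. Let $G$ be the event that $\xi_1=0$ and that $\omega^i\ne\xi$ and $\chi^i\ne\xi'$ for all $i$. Then

$$\Pr(G)=Z^{-1}(1-Z^{-T})^{2n}\ge\frac1{4Z}.$$

When $\xi_1=0$, subtracting $\xi$ from the indices of the $a$'s and $\xi'$ from the indices of the $b$'s leaves (3) unchanged. Given $G$, the words $\omega^i-\xi$ and $\chi^i-\xi'$ are independent and uniform on $\Omega\setminus\{\mathbf 0\}$. By (R1) and (R2), the conditional law of the test point and the two samples is therefore the law of $(Ux_*,S_j,S_{j+1})$. This proves (5).

Suppose that $4mZ\varepsilon<1$, and fix labels for $S_0,\dots,S_{m-1}$ so that neighbours in the cycle have different labels. By (5), there is an outcome in which every $S_j$ beats $S_{j+1}$. If $m\le K$, we may take all the labels distinct, and this contradicts (1).

If $m>K$ and $F$ is single-valued, give $S_0$ the label 1 and give the other samples the labels 2 and 3 alternately. The sample $S_0$ beats $S_1$ and is beaten by $S_{m-1}$, and it ties with no sample. Hence there is a $j\in\{1,\dots,m-2\}$ such that $S_0$ beats $S_j$ and $S_{j+1}$ beats $S_0$. The samples $S_0,S_j,S_{j+1}$ form a cycle with distinct labels, which again contradicts (1). □

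The rings below exist for every $Z\ge2$, with $g$ independent of $Z$. Taking $Z=\lceil(2n)^{1/T}\rceil\le3n^{1/T}$ turns the conclusion of the lemma into

$$\operatorname{err}^{\rm aff}_n(F)\ge\frac1{12\,m\,n^{1/T}}\qquad(n\ge1).\tag{6}$$

### 3.3 *The Construction of Rings*

Start with a directed cycle $c_0\to c_1\to\dots\to c_{m-1}\to c_0$ whose edges carry the letter 0. Attach outward trees so that every vertex has exactly one outgoing edge for each letter $0,\dots,Z-1$. Let $v_t(j,\omega)$ be the vertex reached from $c_j$ by following the first $t$ letters of $\omega$.

A vertex outside the cycle determines where the walk left the cycle and which letters it read from then on. This gives three facts:

$$\begin{aligned}
v_t(j,\omega)=v_s(j',\omega')&\ \Longrightarrow\ j+t\equiv j'+s\pmod m,\\
v_t(j,\omega)=v_t(j,\omega')&\iff t\le\omega\wedge\omega',\\
v_{s+1}(j,\omega)=v_s(j+1,\omega')&\iff s+1\le\omega\wedge0\omega'.
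\end{aligned}\tag{7}$$

We begin with the simple case in which the cycle is longer than the walks.

**THEOREM 3.2** *Let $k=\lfloor\kappa\rfloor$ and let $F$ be spoiler-free. If $K>\kappa$, or if $F$ is single-valued, then $\operatorname{err}^{\rm aff}_n(F)\ge1/(12(k+1)n^{1/k})$ for all $n$.*

*Proof* Take $T=k$, $m=k+1$ and all $E_t=1$. Assign orthonormal vectors $e(v)$ to the vertices, and put

$$y^j_\omega=\sum_{t=0}^Te\big(v_t(j,\omega)\big).$$

Then $y^j_{\mathbf 0}=\sum_ie(c_i)$, which is (R1). By (7), two walks from $c_j$ can share a vertex only at equal times. A walk from $c_j$ at time $t$ can meet a walk from $c_{j+1}$ at time $s$ only if $t=s+1$ or $(t,s)=(0,k)$. The latter case forces the second word to be $\mathbf 0$. Counting the shared vertices with (7) now gives (R2). Since $g(T)-1=k$, the result follows from (6). □

When ties are permitted, a long cycle need not contain a short one, so the ring must have length at most $K$. For a large $T$ the walks must then go around the cycle many times. We let the vector attached to a vertex turn gradually with time, so that it is orthogonal to its earlier position before a walk comes round again. Its length grows to compensate for the turning. The coefficients used for this are those of Fejér's extremal trigonometric polynomial [7].

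**THEOREM 3.3** *Let $F$ be a spoiler-free method, with ties permitted. Then the following statements hold.*

*(i) Let $3\le m\le K$, $T\ge1$ and $\lambda=1/\cos(\pi/m)$. Then (6) holds provided that*

$$\Lambda:=2\sum_{r=0}^{T+m-2}\lambda^{2r}\le\kappa.\tag{8}$$

*For $m=3$ it suffices that $11\cdot4^T\le\kappa$.*

*(ii) There is an absolute constant $c>0$ such that, for all $K\ge3$ and $\kappa\ge1$, some integer $T\ge cK^2\ln(1+\kappa/K^2)$ satisfies*

$$\operatorname{err}_n(F)\ge\operatorname{err}^{\rm aff}_n(F)\ge\frac1{12Kn^{1/T}}\qquad(n\ge1).$$

*Proof* (i). Put $\gamma_i=\sqrt{2/m}\,\sin(i\pi/m)$ for $0\le i\le m$. We have $\gamma_0=\gamma_m=0$, $\sum\gamma_i^2=1$ and $\gamma_{i-1}+\gamma_{i+1}=2\gamma_i/\lambda$ for $0<i<m$. It follows that $\sum\gamma_i\gamma_{i+1}=1/\lambda$. Since $0\le\gamma_i\le\sqrt{2/m}$, we also have

$$\sigma:=\sum_i\gamma_i\lambda^i\ge\sum_i\gamma_i\ge\sqrt{m/2}.$$

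Take orthonormal vectors $e(v,r)$, indexed by vertices $v$ and positive integers $r$, and define the unit vectors

$$u(v,t)=\sum_{i=1}^{m-1}\gamma_i\,e(v,t+i).$$

Vectors at different vertices are orthogonal, and

$$\langle u(v,t),u(v,t+1)\rangle=1/\lambda,\qquad\langle u(v,t),u(v,s)\rangle=0\quad\text{if }|t-s|\ge m-1.\tag{9}$$

For $\omega\ne\mathbf 0$, put

$$\tilde y^j_\omega=\sum_{t=0}^T\lambda^tu\big(v_t(j,\omega),t\big),\qquad\tilde x=\frac1\sigma\sum_{i=0}^{m-1}\ \sum_{r=1}^{T+m-2}\lambda^re(c_i,r).$$

Let $E_t=\lambda^{2t}$ for $t<T$, and choose $E_T$ so that $g(T)=\Lambda$. Then $E_T\ge\lambda^{2T}$, so the $E_t$ are nondecreasing. We compute three kinds of inner products.

First consider two walks from $c_j$. If they visit the same vertex at times $t\ne s$, then $|t-s|\ge m$ by (7), and the contribution vanishes by (9). Hence

$$\langle\tilde y^j_\omega,\tilde y^j_{\omega'}\rangle=\sum_{t\le\omega\wedge\omega'}\lambda^{2t}.$$

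This equals $g(\omega\wedge\omega')$ for $\omega\ne\omega'$, and it is at most $\Lambda$ for $\omega=\omega'$.

Next consider a walk from $c_j$ at time $t$ and a walk from $c_{j+1}$ at time $s$. A shared vertex requires $t-s\equiv1\pmod m$. Unless $t=s+1$, we then have $|t-s|\ge m-1$, and the contribution vanishes. For $t=s+1$ the contribution is $\lambda^{s+1}\lambda^s/\lambda=E_s$. By (7),

$$\langle\tilde y^j_\omega,\tilde y^{j+1}_{\omega'}\rangle=g\big((\omega\wedge0\omega')-1\big).$$

Finally, $\langle\tilde x,u(c_i,t)\rangle=\lambda^t$ for all $i$ and all $t\le T-1$, while $\tilde x$ is orthogonal to the vectors at vertices outside the cycle. If $\omega\ne\mathbf 0$ begins with exactly $z$ zeros, then $z\le T-1$, and for every $j$

$$\langle\tilde x,\tilde y^j_\omega\rangle=g(z)=g(\mathbf 0\wedge\omega)=g\big((\mathbf 0\wedge0\omega)-1\big).$$

Moreover $\|\tilde x\|^2\le\Lambda$, because $m/\sigma^2\le2$.

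Add to each $\tilde y^j_\omega$, and to $\tilde x$, a vector in its own new orthogonal direction so that its squared norm becomes $\Lambda$. Call the results $y^j_\omega$ and $x_*$, and set $y^j_{\mathbf 0}=x_*$. The three computations show that this is a ring, and (6) follows. For $m=3$ we have $\lambda=2$ and $\Lambda=2(4^{T+2}-1)/3<11\cdot4^T$.

(ii). The ring in the proof of Theorem 3.2 with $T=1$ and $m=2$ is available for every $\kappa\ge1$. So the asserted error bound always holds with $T=1$. Put $L(m)=m^2\ln(1+\kappa/m^2)$, and note that $L(K)\le\kappa$. We may thus assume that $\kappa\ge9$.

Let $m=\min\{K,\lfloor\sqrt\kappa\rfloor\}$ and $h=\tan^2(\pi/m)$. Then $\lambda^2=1+h$ and $\pi^2/m^2\le h\le27/m^2$. Condition (8) is equivalent to

$$(T+m-1)\ln(1+h)\le\ln(1+\kappa h/2),$$

and this holds if $T+m-1\le L(m)/27$. Hence we may take

$$T=\max\{1,\lfloor L(m)/27\rfloor-m+1\}.$$

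Since $L(m)\ge m^2\ln2$, we have $m\le2\sqrt{L(m)}$, so $T$ is at least an absolute constant times $L(m)$. If $m=K$, the proof is complete. Otherwise $L(m)\ge(\kappa/4)\ln2\ge L(K)/6$. □

By part (i), reaching error $\varepsilon$ requires $n\ge(36\varepsilon)^{-\lfloor\log_4(\kappa/11)\rfloor}$ whenever $\kappa\ge44$. No polynomial in $\kappa$ and $1/\varepsilon$ bounds this quantity.

For $m=3$, every two families of the ring are neighbours. In that case the proof uses (1) only on samples drawn from an affine three-class problem, at the additional point $Ux_*$. Note also that (5) holds for arbitrary methods. If the two-class error of a method is $o(n^{-1/T})$, its pairwise decisions at that point form a cycle with probability tending to one.

### 3.4 *The Connection to PAC Learning*

The rings above have high dimension. A random projection removes this feature.

**THEOREM 3.4** *Let $d$ be sufficiently large and $n\le d^{(\log_2d)/4-4}$. For every spoiler-free three-class method on $\mathbb R^d$, there are two linearly separable classes on one of which its error probability is at least $1/(24d)$.*

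*Proof* Use the ring of Theorem 3.3 with $m=3$, $Z=d$ and $T=\lfloor\log_4(\sqrt d/11)\rfloor$. Then $\Lambda\le\sqrt d$ and $Z^T\ge2n$. In the proof of Lemma 3.1, let $U$ be a matrix with $d$ rows and independent standard normal entries. The law of the image of a list of vectors still depends only on its Gram matrix.

Let $y$ be a point of the model pair and let $w$ be as in (4). Given $Uw$, the variable $\langle Uw,Uy\rangle/\|Uw\|^2$ is normal, with mean $\langle w,y\rangle\in\{0,1\}$ and variance at most $\Lambda/\|Uw\|^2$. It fails to lie on the correct side of $1/2$ with probability at most

$$\mathbb E\exp\big(-\|Uw\|^2/(8\Lambda)\big)=\big(1+1/(4\Lambda)\big)^{-d/2}.$$

The projected pair is thus linearly separable except with probability

$$\delta\le2d^T\big(1+1/(4\sqrt d)\big)^{-d/2}=o(1/d).$$

If the error were below $1/(24d)$ on all separable pairs, then (5) would hold with $\varepsilon=1/(24d)+\delta$. For large $d$ this gives $4mZ\varepsilon<1$, and the contradiction in Lemma 3.1 follows. □

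## 4 TWO SPOILER-FREE LEARNING MACHINES

### 4.1 *The Covering Machine*

Let $n\ge2$ and $k=\lfloor\kappa\rfloor$, and put

$$\delta=\frac{k+1-\kappa}{2(k+1)},\quad\beta_t=\kappa+\delta-t(1-\delta),\quad q=\Big\lceil\frac{9\kappa^2}{\delta^2}\Big\rceil,\quad Z=\max\Big\{1,\Big\lfloor\Big(\frac n{q\ln n}\Big)^{1/k}\Big\rfloor\Big\}.$$

Note that $0<\beta_k<1$. Given a sample $S$, a *candidate of level* $t$ is a closed ball of squared radius $\beta_t$ whose centre is an average of $q$ points of $S$, with repetitions allowed.

For each $t=0,\dots,k-1$, choose $Z^t$ candidates of level $t$ one after another. Each is chosen to cover as many as possible of the sample points not yet covered at this level. Let $C_t$ be their union, and let

$$C_k=\{x:\operatorname{dist}(x,\operatorname{conv}S)<1\}.$$

The score of the class at $x$ is the largest $t$ with $x\in C_t$, or $-1$ if there is none. The machine returns the smallest label among those with the highest score. It is single-valued and spoiler-free.

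**THEOREM 4.1** *The covering machine satisfies $\operatorname{err}_n\le8kK\,(q\ln n/n)^{1/k}$.*

*Proof* We may assume that $n\ge q\ln n$, since otherwise the bound exceeds 1. We use two standard arguments.

(a) *Maurey's sampling argument* [15]. Suppose that a nonempty finite set lies in a ball of squared radius $r^2\le\kappa$. Projecting the centre onto the convex hull of the set gives a point $z$ within distance $r$ of all its points. An average of $q$ independent points of the set with mean $z$ has expected squared distance at most $r^2/q$ from $z$. Hence some such average is within squared distance $r^2(1+q^{-1/2})^2\le r^2+\delta$ of all the points.

(b) *Sample compression* [12]. Suppose that a set $B$ is obtained by a fixed map from $L$ points of an i.i.d. sample from $P$, and always contains at most $\mu n$ sample points. Then

$$\mathbb E\,P(B)\le4\big(\mu+L\ln n/n\big).\tag{10}$$

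This is trivial if $L>n/2$. Otherwise, fix a tuple of $L$ indices, let $p$ be the mass of the resulting set, and let $N$ be the number of the other sample points in it. Conditioning on the indexed points gives $\mathbb E[e^{np/4}2^{-N}]\le1$. Summing over the $n^L$ tuples and applying Jensen's inequality gives (10).

Let $a$ be the true class, and condition on all the other samples. Let $Q$ be a ball chosen at level $t$ by another class, with centre $z$. Let $z'$ be the projection of $z$ onto the closed convex hull of $\operatorname{supp}P_a$. For $x\in Q\cap\operatorname{supp}P_a$,

$$\|x-z'\|^2\le\|x-z\|^2-\|z-z'\|^2\le\beta_t-1.$$

By (a), one candidate of level $t+1$ of class $a$ covers $Q\cap S_a$.

Let $W_t$ be the union of the at most $(K-1)Z^t$ balls chosen at level $t$ by the other classes. No other class has score $k$ on $\operatorname{supp}P_a$. An error therefore requires $x\notin C^a_0$, or $x\in W_t\setminus C^a_{t+1}$ for some $t\le k-1$. We bound these events by (10), using $qZ^t\ln n/n\le1/Z$ for $t\le k-1$.

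By (a), $C^a_0$ contains $S_a$. So the first event has probability at most $4/Z$.

Let $t\le k-2$. The gains of the greedy steps are nonincreasing and sum to at most $n$. After $Z^{t+1}$ steps, every candidate of level $t+1$ thus contains at most $n/Z^{t+1}$ uncovered sample points. Hence $W_t\setminus C^a_{t+1}$ contains at most $(K-1)n/Z$ points of $S_a$. By (10) with $L=qZ^{t+1}$, its probability is at most $4K/Z$.

For $t=k-1$ we treat each ball $Q$ separately. The candidate of level $k$ that covers $Q\cap S_a$ lies inside $C^a_k$, because $\beta_k<1$. By (10) with $L=q$ and $\mu=0$, the set $Q\setminus C^a_k$ has probability at most $4q\ln n/n$. These balls contribute at most $4(K-1)/Z$ in total.

The sum of the bounds is $4kK/Z$, and $Z\ge\frac12(n/(q\ln n))^{1/k}$. □

Let $\tau(K,\kappa)$ be the infimum of the $\tau>0$ for which spoiler-free methods can achieve $\operatorname{err}_n=O(n^{-1/\tau})$. Theorems 3.2, 3.3 and 4.1 give the following result.

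**COROLLARY 4.2** *For all $K\ge3$ and $\kappa\ge1$,*

$$cK^2\ln(1+\kappa/K^2)\le\tau(K,\kappa)\le\lfloor\kappa\rfloor.$$

*In particular, $\tau(K,\kappa)=\Theta(\kappa)$ for $K\ge\sqrt\kappa$. The exponent equals $\lfloor\kappa\rfloor$ if $K>\kappa$, or if only single-valued methods are admitted.*

### 4.2 *The Three-Valued Machine*

We now show that ties can help when there are few classes. As in subspace classifiers [14], each class is described by its principal components. Let $n\ge2$ and

$$T=\big\lceil(670\kappa)^{K/(K+2)}\big\rceil,\qquad Z=\big\lfloor(n-1)^{1/(2T+2)}\big\rfloor,\qquad\eta=T^{-3/2}.$$For class $a$, let $o_a$ be the first sample point, and let $\hat\Sigma_a$ be the average of $(y-o_a)\otimes(y-o_a)$ over the other sample points $y$. For $t=1,\dots,T+1$, let $V^a_t$ be the span of the first $Z^t$ eigenvectors of $\hat\Sigma_a$, omitting those with eigenvalue zero. Let $\Pi^a_t$ be the orthogonal projection onto $V^a_t$, and put

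$$X^a_t=o_a+\Pi^a_t(x-o_a).$$

This point lies in the affine hull of $S_a$.

With $D_t=X^a_t-X^b_t$, we write $a\succ b$ if

$$\|x-o_a\|^2\le4\kappa,\qquad\Big\|\sum_{t=1}^TD_t\Big\|\ge T,\tag{11}$$

$$|\langle x-X^a_t,D_s\rangle|\le\eta\|D_s\|\qquad(1\le s<t\le T+1).\tag{12}$$

The machine for the pair $(a,b)$ outputs $+1$ if $a\succ b$, $-1$ if $b\succ a$, and 0 otherwise. The next lemma shows in particular that this is well defined. The link between cycles and sectors in its proof is familiar from the theory of cyclically monotone operators [3].

**LEMMA 4.3** *For all samples and all $x$, the relation $\succ$ has no cycle of length $m$ with $2\le m\le K$.*

*Proof* Suppose that $j\succ j+1$ for all $j$ modulo $m$. Put $r^j_t=X^j_t-x$ and $D^j_t=r^j_t-r^{j+1}_t$, and define

$$N(t,s)=\frac1m\sum_j\langle r^j_t,D^j_s\rangle,\quad d_t=\frac1m\sum_j\|D^j_t\|^2,\quad e_t=\frac1m\sum_j\|r^j_{t+1}-r^j_t\|^2.$$

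Summing around the cycle gives $N(t,t)=d_t/2$. By (12), $|N(t,s)|\le\eta\sqrt{d_s}$ for $t>s$. Since the subspaces are nested, (11) gives $\sum_{t\le T}e_t\le4\kappa$.

Comparing $N(t,t)$ with $N(t+1,t)$, we get $d_t/2\le(\eta+\sqrt{e_t})\sqrt{d_t}$. Hence $d_t\le8\eta^2+8e_t$ and $\sum_{t\le T}d_t\le40\kappa$. Consequently,

$$\sum_{t\le T}N(t,t)\le20\kappa,\qquad\sum_{s<t\le T}|N(t,s)|\le\eta T\sqrt{40\kappa T}\le7\kappa.\tag{13}$$

For a complex number $z$ with $|z|=1$, put $Q_j=\sum_{t\le T}z^tr^j_t$ in the complexification of $\mathcal H$. Expand $Q_j=\sum_\zeta\zeta^j\hat Q_\zeta$ over the $m$th roots of unity. Then

$$\varphi(z):=\sum_{s,t\le T}N(t,s)z^{s-t}=\frac1m\sum_j\langle Q_j-Q_{j+1},Q_j\rangle=\sum_\zeta(1-\zeta)\|\hat Q_\zeta\|^2.$$

For $\zeta\ne1$ we have $|\arg(1-\zeta)|\le\pi/2-\pi/m$. So $\varphi(z)$ lies in the closed sector $|\arg|\le\alpha\pi/2$, where $\alpha=1-2/K\ge1/3$.

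Consider the polynomial

$$p(z)=21\kappa+\sum_{t\le s\le T}N(t,s)z^{s-t}.$$

By (13), on the unit circle $p(z)-\varphi(z)$ is within $7\kappa$ of $21\kappa$, so its argument is less than $\pi/6$ in absolute value. Thus $p$ maps the unit circle into the open sector. Since the sector is convex, $p$ also maps the unit disc into it.

The analytic function $p^{1/\alpha}$ therefore has positive real part, and $0<p(0)\le41\kappa$. The Schwarz lemma gives

$$|p(z)|\le41\kappa\Big(\frac{1+|z|}{1-|z|}\Big)^\alpha\qquad(|z|<1).$$

Applying the maximum principle to $p(z)/z^T$ on $|z|\ge T/(T+1)$, we obtain

$$|p(1)|\le41e\,\kappa(2T+1)^\alpha<335\kappa T^\alpha.$$

On the other hand, (11) gives

$$p(1)\ge\varphi(1)=\frac1{2m}\sum_j\Big\|\sum_{t\le T}D^j_t\Big\|^2\ge\frac{T^2}2.$$

Hence $T^{(K+2)/K}<670\kappa$, contrary to the choice of $T$. □

### 4.3 *The Combination Method*

We combine the three-valued outputs by returning the undefeated classes:

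$$F_J(x)=\{a\in J:\text{ no }b\in J\text{ satisfies }b\succ a\}.\tag{14}$$

By Lemma 4.3 this set is nonempty. Since $\succ$ depends only on $x$ and the two samples concerned, (1) holds.

**THEOREM 4.4** *The spoiler-free method (14), with $T=\lceil(670\kappa)^{K/(K+2)}\rceil$, satisfies*

$$\operatorname{err}^{\rm aff}_n(F)\le48K\kappa T^5(n-1)^{-1/(2T+2)}.$$

*Proof* Let $x\sim P_a$ in an affine problem, and let $b\ne a$. The first condition in (11) holds because class $a$ has diameter at most $2\sqrt\kappa$. The second holds because $T^{-1}\sum_tX^a_t$ and $T^{-1}\sum_tX^b_t$ belong to the two affine hulls.

Let $\Sigma=\mathbb E[(x-o_a)\otimes(x-o_a)\mid o_a]$. The trace of $\hat\Sigma_a$ is at most $4\kappa$. A variance computation in the Hilbert–Schmidt norm gives

$$\mathbb E\|\Sigma-\hat\Sigma_a\|\le4\kappa/\sqrt{n-1}\le4\kappa Z^{-(T+1)}.$$

It follows that, in the operator norm,

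$$\mathbb E\big\|(I-\Pi^a_t)\Sigma(I-\Pi^a_t)\big\|\le8\kappa Z^{-t}.$$

The vector $D_s$ lies in $V^a_s+V^b_s+\operatorname{span}(o_a-o_b)$. This space does not depend on $x$ and has dimension at most $3Z^s$. For $s<t$, the projection of $x-X^a_t$ onto it therefore has expected squared norm at most $24\kappa/Z$.

By Markov's inequality, each of the at most $T^2$ conditions in (12) fails with probability at most $24\kappa T^3/Z$. If $a\succ b$ for every $b\ne a$, then $F_J(x)=\{a\}$. A union bound and $Z\ge\frac12(n-1)^{1/(2T+2)}$ complete the proof. □

For three classes with separated affine hulls, this gives an exponent of order at most $(R/\Delta)^{6/5}$. By Theorem 3.2, every single-valued spoiler-free method needs the exponent $\lfloor(R/\Delta)^2\rfloor$ on the same problems.

## 5 CONCLUSION

We have shown that a multi-class method for large-margin classes cannot be both spoiler-free and polynomial in its worst-case sample size, even with three classes and with ties permitted. The optimal exponent has been determined up to a constant factor for $K\ge R/\Delta$, and exactly for $K>R^2/\Delta^2$ and for single-valued methods. When the affine hulls are separated, $K$ is fixed and $R/\Delta$ is large, pairwise machines with a third output achieve a smaller exponent.

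We have not determined the exponent when $K$ is much smaller than $R/\Delta$. For $K=3$ it lies between $\log_2(R/\Delta)-3$ and $R^2/\Delta^2$, and it is $O((R/\Delta)^{6/5})$ for affine problems. Closing this gap, and finding upper bounds when a fraction $\nu$ of margin errors is allowed, are subjects for further study.

## References

[1] C. Angulo, X. Parra and A. Català (2003). K-SVCR. A support vector machine for multi-class classification. *Neurocomputing*, **55**, 57–77.

[2] K. J. Arrow (1951). *Social Choice and Individual Values.* Wiley, New York.

[3] E. Asplund (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics*, **18**, Part 1, 1–9.

[4] H. Chernoff (1954). Rational selection of decision functions. *Econometrica*, **22**, 422–443.

[5] K. Crammer and Y. Singer (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, **2**, 265–292.

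[6] A. Daniely, S. Sabato and S. Shalev-Shwartz (2012). Multiclass learning approaches: A theoretical comparison with implications. *Advances in Neural Information Processing Systems*, **25**. arXiv:1205.6432.

[7] L. Fejér (1916). Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik*, **146**, 53–82.

[8] Y. Filmus (2026). Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136.

[9] P. W. Goldberg (2001). When can two unsupervised learners achieve PAC separation? in: *Proceedings of the 14th Annual Conference on Computational Learning Theory.* Springer.

[10] P. W. Goldberg (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research*, **7**, 283–306.

[11] U. Kreßel (1999). Pairwise classification and support vector machines. in: B. Schölkopf, C. J. C. Burges and A. J. Smola (Eds.), *Advances in Kernel Methods*, pp. 255–268. MIT Press, Cambridge, MA.

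[12] N. Littlestone and M. K. Warmuth (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[13] P. M. Long, R. A. Servedio and H. U. Simon (2007). Discriminative learning can succeed where generative learning fails. *Information Processing Letters*, **103**, 131–135.

[14] E. Oja (1983). *Subspace Methods of Pattern Recognition.* Research Studies Press, Letchworth.

[15] G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

[16] R. Rifkin and A. Klautau (2004). In defense of one-vs-all classification. *Journal of Machine Learning Research*, **5**, 101–141.

[17] A. K. Sen (1971). Choice functions and revealed preference. *Review of Economic Studies*, **38**, 307–317.

[18] V. Vapnik (1998). *Statistical Learning Theory.* Wiley, New York.

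[19] P. Zhong and M. Fukushima (2006). A new multi-class support vector algorithm. *Optimization Methods and Software*, **21**, 359–372.
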